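# Entrywise Convergence of the Alternating-Directional Doubling Algorithm for Noncritical M-Matrix Algebraic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Wang, Wang, and Li for the alternating-directional doubling algorithm (ADDA) gives an asymptotic rate in norm. It does not say when the small entries of the solution become accurate. We consider noncritical Riccati equations whose $N\times N$ coefficient matrix is a nonsingular or irreducible singular M-matrix, with the usual parameter restrictions and in exact arithmetic. We bound the entrywise relative error of the $k$th iterate explicitly in terms of $k$, $N$, and an upper bound $r\in(0,1)$ on the rate. No other information about the equation enters. Relative accuracy $\varepsilon$ is reached in every entry once $k\ge\log_2\Lambda+4$, where $\Lambda=N/(1-r)+\ln\varepsilon/\ln r$. For $N\ge6$ and $\varepsilon\le1/2$, this count is optimal in the worst case up to an absolute additive constant. We also show that the smallest admissible parameters minimize the error in every entry at every step.

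**Key words.** matrix Riccati equation, M-matrix, doubling algorithm, entrywise relative error, nonasymptotic convergence

**AMS subject classifications.** 15A24, 15B48, 65F45

## 1. Introduction

This paper concerns the M-matrix algebraic Riccati equation (MARE)

$$\mathcal R(X):=XDX-AX-XB+C=0, \tag{1.1}$$

in which $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{m\times m}$, and

$$W=\begin{pmatrix}B&-D\\-C&A\end{pmatrix}\ \text{ is an M-matrix that is nonsingular, or singular and irreducible.} \tag{1.2}$$

We write $N=m+n$. The solution of interest is the minimal nonnegative one, $\Phi$. It exists, and

$$R=B-D\Phi,\qquad S=A-\Phi D$$

are M-matrices [6], [15, Theorem 3.1]. Let $\lambda_R,\lambda_S\ge0$ be their eigenvalues of smallest real part. The equation is *critical* if $\lambda_R=\lambda_S=0$, and *noncritical* otherwise.

Guo, Lin, and Xu [8] solved (1.1) by a structure-preserving doubling algorithm (SDA), and Bini, Meini, and Poloni [3] introduced the variant SDA-ss. The algorithm ADDA of Wang, Wang, and Li [15] has two parameters, which we call *admissible* if

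$$\alpha\ge\alpha_{\rm opt}:=\max_iA_{(i,i)},\qquad \beta\ge\beta_{\rm opt}:=\max_jB_{(j,j)}. \tag{1.3}$$

Their main result [15, Theorems 3.3 and 3.4] states that the iterates $X_k$ are increasing and bounded by $\Phi$, and that

$$\limsup_{k\to\infty}\|\Phi-X_k\|^{1/2^k}\le r(\alpha,\beta):=\frac{\alpha-\lambda_S}{\beta+\lambda_S}\cdot\frac{\beta-\lambda_R}{\alpha+\lambda_R}. \tag{1.4}$$

The right-hand side is smallest at $(\alpha_{\rm opt},\beta_{\rm opt})$, and it is less than $1$ exactly in the noncritical case. Guo [7] and Lu and Guo [11] extended (1.4) to a class of reducible singular M-matrices.

A principal attraction of doubling is that it can compute tiny entries of $\Phi$ with small relative error. The perturbation theory and the accurate implementations are due to Xue, Xu, and Li [17], Nguyen and Poloni [12], and Xue and Li [16]; see [10] for recent software. However, (1.4) does not tell how many steps such accuracy requires. In [15, Example 7.2], the normalized residual reaches roundoff level while the entrywise relative error is still about $10^{-3}$. Converting a normwise bound into an entrywise one introduces the reciprocal of the smallest positive entry of $\Phi$. The closest earlier statement that we know is the inequality $\Phi-X_k\le \widetilde K_0\,r(\alpha,\beta)^{2^k}\Phi$, used for positive recurrent fluid queues in [12, Theorem 4.4 of the arXiv version]. There $\widetilde K_0$ is an unspecified constant that depends on the equation.

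We remove this dependence. Let the equation be noncritical, let the parameters be admissible, and let $r\in(0,1)$ satisfy $r\ge r(\alpha,\beta)$. Our results are as follows.

1. For $t=2^k$ and every integer $u$ with $\max\{m,n\}\le u\le t/6$,
$$0\le\Phi-X_k\le\eta\,\Phi,\qquad \Phi-X_{k+1}\le\eta\,(\Phi-X_k),\qquad \eta=3\Big(\frac{61t}{u}\Big)^{N-2}r^{\,t-6u}.$$
This implies (1.4). Over all admissible parameters, the degree $N-2$ cannot be lowered.
2. For $N\ge6$ and $0<\varepsilon\le1/2$, the worst-case number of steps needed for entrywise relative accuracy $\varepsilon$ is
$$\log_2\Big(\frac N{1-r}+\frac{\ln\varepsilon}{\ln r}\Big)+O(1),$$
where the last term lies between $-3$ and $5$.
3. The pair $(\alpha_{\rm opt},\beta_{\rm opt})$ minimizes each entry of $\Phi-X_k$ for each $k$. This holds in the critical case too.

The first result has two main ingredients. One is an entrywise comparison between different powers of a generalized Cayley transform. The other is an argument that transfers such comparisons to the nonlinear iteration without loss. An analogous program for a linear problem, the exponential of an essentially nonnegative matrix, was carried out by Xue and Ye [18] and Shao, Gao, and Xue [14].

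Section 2 develops the inequalities for matrix powers, and section 3 applies them to ADDA. Section 4 obtains lower bounds from Sylvester equations. Section 5 compares parameter choices and algorithms, and section 6 concludes.

**Notation.** Matrix inequalities are entrywise, and $X_{(i,j)}$ is an entry of $X$. We write $\rho(\cdot)$ for the spectral radius, $\mathbf 1$ for a vector of ones, $e_j$ for a coordinate vector, and $\mathrm e$ for Euler's number. For an M-matrix $M$, possibly singular, $\lambda_{\min}(M)\ge0$ is its eigenvalue of smallest real part. All results refer to exact arithmetic.

## 2. Preliminary results on nonnegative matrices and M-matrices

We begin with standard facts [2].

**Lemma 2.1.** *Let $M$ be an M-matrix.*

(a) *For $\gamma>0$, $M+\gamma I$ is a nonsingular M-matrix. Its inverse is nonnegative and has spectral radius $1/(\lambda_{\min}(M)+\gamma)$.*

(b) *If $M$ is nonsingular and $M'\ge M$ has nonpositive off-diagonal entries, then $M'$ is nonsingular and $0\le (M')^{-1}\le M^{-1}$.*

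(c) *Principal submatrices of $M$ are M-matrices, and $\mathrm e^{-xM}\ge0$ for $x\ge0$.*

The next two lemmas prepare for Theorem 2.4. We claim no novelty for them: the first is a first-passage estimate, and the second is an entrywise perturbation bound of the kind established in [18]. We give proofs because we need explicit constants.

**Lemma 2.2.** *Let $P\ge0$ be $d\times d$ with $\rho(P)\le1$, and put $\Sigma_u=I+P+\dots+P^{u-1}$. Then, for integers $s$ and $u$,*

$$(s+1)P^s\le d\,\Sigma_{s+1}\qquad(s\ge0), \tag{2.1}$$

$$P^s\le\frac du\Big(\frac{\mathrm es}{u}\Big)^{d-1}\Sigma_u\qquad(s\ge u\ge d). \tag{2.2}$$

*Proof.* Regard the entries of powers of $P$ as total weights of walks. Fix $i,j,h$. Let $f_l$ be the weight of the walks from $i$ that first reach $h$ at step $l$ and end there, with $f_0=\delta_{ih}$. Then

$$(P^v)_{(i,h)}=\sum_{l=0}^vf_l\,(P^{v-l})_{(h,h)},\qquad \sum_{l=0}^vf_l\,(P^{v-l})_{(h,j)}\le(P^v)_{(i,j)}.$$

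Since $(P^a)_{(h,h)}\le\rho(P)^a\le1$, it follows that

$$\sum_{v=0}^s(P^v)_{(i,h)}(P^{s-v})_{(h,j)}=\sum_{a=0}^s(P^a)_{(h,h)}\sum_{l=0}^{s-a}f_l\,(P^{s-a-l})_{(h,j)}\le(\Sigma_{s+1})_{(i,j)}.$$

Summing over $h$ gives (2.1).

Substituting $P^s=\Sigma_{s+1}-\Sigma_s$ in (2.1) gives $(s+1-d)\Sigma_{s+1}\le(s+1)\Sigma_s$. Hence $\Sigma_s/\binom sd$ is nonincreasing for $s\ge d$, and

$$P^s\le\frac d{s+1}\,\frac{\binom{s+1}d}{\binom ud}\,\Sigma_u\le\frac{d\,s^{d-1}}{u(u-1)\cdots(u-d+1)}\,\Sigma_u .$$

The last denominator is at least $u^d\prod_{l=1}^{d-1}(1-l/d)=u^d\,d!/d^d\ge u^d\mathrm e^{1-d}$. ∎

**Lemma 2.3.** *If $M$ is a $d\times d$ M-matrix, $x>0$, and $c\ge1$, then*

$$\mathrm e^{-cxM}\le\mathrm e^{d-1}c^{2d-2}\,\mathrm e^{-xM}. \tag{2.3}$$

*Proof.* We use induction on $d$. The case $d=1$ is clear, so let $d\ge2$.

The inequality for $M-\lambda_{\min}(M)I$ implies the one for $M$. Moreover, $M-\lambda_{\min}(M)I$ is a limit of irreducible singular M-matrices: subtract $\delta\mathbf 1\mathbf 1^{\rm T}$, add the appropriate multiple of $I$, and let $\delta\downarrow0$. We may therefore take $M$ irreducible and singular. After a positive diagonal similarity, $Q=-M$ generates an irreducible continuous-time Markov chain.

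Choose a state $h$ with stationary probability $\pi_h\ge1/d$, and let $p(s)=(\mathrm e^{sQ})_{(h,h)}$. Then

$$\mathrm e^{1-d}\le p(s)\le1\qquad(s\ge0). \tag{2.4}$$

The lower bound is an instance of Bloomfield's inequality [4], and it can be seen as follows. Let $q=-Q_{(h,h)}$, and let $\ell$ be the duration of an absence from $h$. Then $q\,\mathbb E\ell=1/\pi_h-1\le d-1$. Generate the absences from a Poisson process of rate $q$ whose points carry independent copies of $\ell$, ignoring points that arrive during an absence. The chain is at $h$ at time $s$ if no point $s'\le s$ carries a duration greater than $s-s'$. This event has probability $\exp(-q\int_0^s\mathbb P(\ell>v)\,dv)\ge\mathrm e^{1-d}$.

Let $Q'$ be $Q$ without row and column $h$. Apply (2.1) to the $l$th power of $\mathrm e^{sQ'/l}$, multiply by $s/l$, and let $l\to\infty$. The result is

$$s\,\mathrm e^{sQ'}\le(d-1)\int_0^s\mathrm e^{vQ'}\,dv. \tag{2.5}$$

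Fix $i$ and $j$. Decomposing a trajectory at its first and last visits to $h$ gives

$$(\mathrm e^{sQ})_{(i,j)}=(\mathrm e^{sQ'})_{(i,j)}+g(s),\qquad g(s)=\int_{[0,s]}p(s-v)\,(\mu*\nu)(dv). \tag{2.6}$$

The first term on the right is zero if $i=h$ or $j=h$. The measure $\mu$ is the unit mass at $0$ if $i=h$, and otherwise has density $\sum_{l\ne h}(\mathrm e^{vQ'})_{(i,l)}Q_{(l,h)}$. The measure $\nu$ is the unit mass at $0$ if $j=h$, and otherwise has density $\sum_{l\ne h}Q_{(h,l)}(\mathrm e^{vQ'})_{(l,j)}$.

By (2.5), $\mu[0,s]/s^{d-1}$ and $\nu[0,s]/s^{d-1}$ are nonincreasing. Define rescaled measures by $\mu_c[0,s]=\mu[0,cs]$ and $\nu_c[0,s]=\nu[0,cs]$. Then

$$(\mu*\nu)[0,cx]=(\mu_c*\nu_c)[0,x]\le c^{d-1}(\mu*\nu_c)[0,x]\le c^{2d-2}(\mu*\nu)[0,x].$$

Together with (2.4), this gives $g(cx)\le\mathrm e^{d-1}c^{2d-2}g(x)$. The induction hypothesis bounds the other term in (2.6). ∎

Inequality (2.2) bounds a power by a sum of earlier powers. For a general nonnegative matrix the sum cannot be replaced by an arbitrary one of its terms, as a cyclic permutation shows. For a generalized Cayley transform, every sufficiently high power can serve on its own.

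**Theorem 2.4.** *Let $M$ be a $d\times d$ M-matrix, let $\alpha>0$ and $\beta\ge\max_iM_{(i,i)}$, and put $G=(\beta I-M)(\alpha I+M)^{-1}$. Let $b>0$ satisfy $b\ge\rho(G)$. For integers $u\ge d$, $y\ge4u$, and $s\ge u$,*

$$G^{y+s}\le\mathrm e\,(2d-1)\Big(\frac{\mathrm e^3s}{u}\Big)^{d-1}\max\{1,b^{-1}\}^{2d-2}\;b^s\,G^y. \tag{2.7}$$

*Proof.* We have $G\ge0$ and $I+G=(\alpha+\beta)(\alpha I+M)^{-1}$. Hence

$$1+\rho(G)=\frac{\alpha+\beta}{\alpha+\lambda_{\min}(M)}. \tag{2.8}$$

Set $\sigma=(\alpha+\beta)/(1+b)$ and $L=\sigma^{-1}(\alpha I+M)-I$. By (2.8), $\sigma\le\alpha+\lambda_{\min}(M)$, so $L$ is an M-matrix. Also $bI-L=\sigma^{-1}(\beta I-M)\ge0$. With $V=(I+L)^{-1}$, $\kappa=1+1/b$, and $P=G/b$, we have

$$P=(I-L/b)V,\qquad I-P=\kappa LV. \tag{2.9}$$

We first bound $P^s$ by a resolvent. Put $w=u/d$ and $\theta=w/(1+w)$. Since $\theta^{-u}\le\mathrm e^d$,

$$\sum_{v<u}P^v\le\theta^{1-u}(I-\theta P)^{-1}=w\theta^{-u}[I+w(I-P)]^{-1}\le\frac ud\,\mathrm e^d\,[I+w(I-P)]^{-1}.$$

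By (2.9), $I+w(I-P)=[I+(1+w\kappa)L]V$. Applying (2.2) and multiplying by $P^y$, we obtain

$$P^{y+s}\le\mathrm e^d\Big(\frac{\mathrm es}u\Big)^{d-1}(I-L/b)^y\,V^{y-1}[I+(1+w\kappa)L]^{-1}. \tag{2.10}$$

Next we absorb the last factor. Let $\xi_1,\dots,\xi_y$ be independent exponential random variables of mean one, and set $\Gamma=\sum_l\xi_l$ and $\zeta=\xi_1/\Gamma$. The variable $\zeta$ is independent of $\Gamma$ and has the beta distribution with parameters $(1,y-1)$. In particular, $\mathbb E\zeta^l\le l!/y^l$. Since $\mathbb E\,\mathrm e^{-c\xi_1L}=(I+cL)^{-1}$ for $c>0$, Lemma 2.3 yields

$$V^{y-1}[I+(1+w\kappa)L]^{-1}=\mathbb E\,\mathrm e^{-(1+w\kappa\zeta)\Gamma L}\le\mathrm e^{d-1}\,\mathbb E\big[(1+w\kappa\zeta)^{2d-2}\big]\,V^y. \tag{2.11}$$

Because $y\ge4u$, we have $(2d-2)w\kappa/y\le\kappa/2\le\max\{1,b^{-1}\}$. Therefore

$$\mathbb E\big[(1+w\kappa\zeta)^{2d-2}\big]\le\sum_{l=0}^{2d-2}\Big(\frac{(2d-2)w\kappa}{y}\Big)^l\le(2d-1)\max\{1,b^{-1}\}^{2d-2}.$$

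Since $(I-L/b)^y\ge0$, we may insert (2.11) in (2.10). Using $(I-L/b)^yV^y=P^y$ and multiplying by $b^{y+s}$ gives (2.7). ∎

## 3. Entrywise convergence of ADDA

In this section (1.2) and (1.3) are in force. They imply $\alpha,\beta>0$.

### 3.1. Framework

ADDA starts from

$$\begin{pmatrix}-E_0&Y_0\\X_0&-F_0\end{pmatrix}=(\alpha+\beta)\begin{pmatrix}B+\alpha I&-D\\-C&A+\beta I\end{pmatrix}^{-1}-I \tag{3.1}$$

and continues with

$$\begin{aligned}E_{k+1}&=E_k(I-Y_kX_k)^{-1}E_k,& X_{k+1}&=X_k+F_k(I-X_kY_k)^{-1}X_kE_k,\\ F_{k+1}&=F_k(I-X_kY_k)^{-1}F_k,& Y_{k+1}&=Y_k+E_k(I-Y_kX_k)^{-1}Y_kF_k.\end{aligned} \tag{3.2}$$

All these inverses exist [15, Lemma 3.2 and Theorem 3.3]. The matrices $Y_k$ approximate the minimal nonnegative solution $\Psi$ of the complementary equation $YCY-YA-BY+D=0$. They are the $X$-iterates of ADDA for that equation, with $\alpha$ and $\beta$ interchanged.

The two Riccati equations give

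$$S(I-\Phi\Psi)=(I-\Phi\Psi)(A-C\Psi),\qquad(B-\Psi C)(I-\Psi\Phi)=(I-\Psi\Phi)R.$$

In the noncritical case, $I-\Phi\Psi$ and $I-\Psi\Phi$ are nonsingular [15, Theorem 3.1(e)]. So the two equations have the same rate $r(\alpha,\beta)$. This is also the rate in [15], where $A-C\Psi$ is used in place of our $S$.

Define the nonnegative matrices

$$K=(\alpha I-S)(\beta I+S)^{-1},\qquad G=(\beta I-R)(\alpha I+R)^{-1}.$$

By (2.8), $\rho(K)\rho(G)=r(\alpha,\beta)$.

We need the iterates that doubling skips. For $0\le Z\le\Phi$, let

$$\begin{aligned}\mathcal F_\beta(Z)&=(\beta I+A-ZD)^{-1}[C+Z(\beta I-B)],\\ \mathcal G_\alpha(Z)&=[C+(\alpha I-A)Z](\alpha I+B-DZ)^{-1},\end{aligned}$$

and set

$$Z_0=0,\qquad Z_{j+1/2}=\mathcal F_\beta(Z_j),\qquad Z_{j+1}=\mathcal G_\alpha(Z_{j+1/2}),\qquad\Delta_j=\Phi-Z_j. \tag{3.3}$$

This is the two-parameter form of the alternately linearized implicit iteration of Bai, Guo, and Xu [1], who proved monotonicity for one parameter. For us the important point is that its error has two different factorizations.

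**Lemma 3.1.** *The maps $\mathcal F_\beta$ and $\mathcal G_\alpha$ preserve order and send $\{Z:0\le Z\le\Phi\}$ into itself. For integers $j\ge0$ we have $0\le\Delta_{j+1}\le\Delta_j\le\Phi$, and there are matrices $0\le K_j\le K$ and $0\le G_j\le G$ such that*

$$\Delta_{j+1}=K_j\Delta_jG=K\Delta_jG_j. \tag{3.4}$$

*Proof.* For $0\le Z\le\Phi$, Lemma 2.1 gives

$$0\le(\beta I+A-ZD)^{-1}\le(\beta I+S)^{-1},\qquad0\le(\alpha I+B-DZ)^{-1}\le(\alpha I+R)^{-1}. \tag{3.5}$$

Thus both maps are defined and have nonnegative values. Both fix $\Phi$.

Let $Z,U$ lie between $0$ and $\Phi$, and let primes denote images under the map in question. Subtracting the defining equations gives

$$(\beta I+A-ZD)(U'-Z')=(U-Z)(\beta I-B+DU')\quad\text{for }\mathcal F_\beta, \tag{3.6}$$

$$(U'-Z')(\alpha I+B-DZ)=(\alpha I-A+U'D)(U-Z)\quad\text{for }\mathcal G_\alpha. \tag{3.7}$$

Hence the maps preserve order, and so they preserve the interval. As $Z_0=0\le Z_1$, the sequence $Z_j$ is increasing.

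Taking $U=\Phi$ in (3.6) and (3.7) gives the first factorization in (3.4), with

$$K_j=(\alpha I-A+Z_{j+1}D)(\beta I+A-Z_jD)^{-1}.$$

Taking $Z=\Phi$ instead gives the second, with

$$G_j=(\beta I-B+DZ_{j+1/2})(\alpha I+B-DZ_{j+1/2})^{-1}.$$

The bounds on $K_j$ and $G_j$ follow from (1.3), (3.5), and the fact that all iterates lie between $0$ and $\Phi$. ∎

It is well known that a doubling algorithm selects a subsequence of a simpler iteration; see [13] and, for related fixed-point iterations with shifts, [9]. We verify the form needed here.

**Lemma 3.2.** *For every $k\ge0$, $X_k=Z_{2^k}$.*

*Proof.* Let $H=\left(\begin{smallmatrix}B&-D\\C&-A\end{smallmatrix}\right)$. Both $X_k$ and $Z_{2^k}$ depend continuously on admissible $(\alpha,\beta)$. We may therefore assume that $H+\alpha I$ and $H-\beta I$ are nonsingular. Put $\mathcal T=(H+\alpha I)^{-1}(H-\beta I)$, and let $\mathcal V(Z)$ be the column space of $\left(\begin{smallmatrix}I\\Z\end{smallmatrix}\right)$. By (3.3),

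$$\begin{aligned}(\beta I-H)\begin{pmatrix}I\\Z_{j+1/2}\end{pmatrix}&=\begin{pmatrix}I\\Z_j\end{pmatrix}(\beta I-B+DZ_{j+1/2}),\\ (\alpha I+H)\begin{pmatrix}I\\Z_{j+1/2}\end{pmatrix}&=\begin{pmatrix}I\\Z_{j+1}\end{pmatrix}(\alpha I+B-DZ_{j+1/2}).\end{aligned}$$

Thus $\mathcal T\mathcal V(Z_{j+1})=\mathcal V(Z_j)$, and $\mathcal V(Z_j)=\mathcal T^{-j}\mathcal V(0)$.

The doubling construction [15, section 3.1] gives

$$\begin{pmatrix}I&-Y_k\\0&F_k\end{pmatrix}^{-1}\begin{pmatrix}E_k&0\\-X_k&I\end{pmatrix}=\mathcal T^{2^k}.$$

Here $F_0$ is nonsingular because $H+\alpha I$ is, and then every $F_k$ is nonsingular by (3.2). This identity shows that $\mathcal T^{2^k}\mathcal V(X_k)=\mathcal V(0)$. Hence $\mathcal V(X_k)=\mathcal V(Z_{2^k})$. ∎

### 3.2. Analysis

Equation (3.4) implies $\Delta_j\le K^j\Phi G^j$. We do not use this estimate, because comparing its right-hand side with earlier powers would not lead back to an actual error $\Delta_y$. We switch between the two factorizations instead.

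**Lemma 3.3.** *Let $T\ge0$ be an integer and $\mathcal Y\subseteq\{0,\dots,T\}$. Suppose that nonnegative numbers $c_y,c_y'$ satisfy*

$$K^T\le\sum_{y\in\mathcal Y}c_yK^y,\qquad G^T\le c'_y\,G^y\quad\text{for each }y\in\mathcal Y,$$

*where the superscript $T$ is a power. Then $\Delta_T\le\sum_{y\in\mathcal Y}c_yc'_y\,\Delta_y$.*

*Proof.* By (3.4),

$$\Delta_j=K^j\Phi\,G_0\cdots G_{j-1}=K_{j-1}\cdots K_0\,\Phi\,G^j.$$

The first expression gives $\Delta_T\le\sum_yc_yK^y\Phi\,G_0\cdots G_{T-1}$. For each $y\in\mathcal Y$,

$$K^y\Phi\,G_0\cdots G_{T-1}=\Delta_yG_y\cdots G_{T-1}\le\Delta_yG^{T-y}=K_{y-1}\cdots K_0\,\Phi\,G^T\le c'_y\Delta_y.\qquad∎$$

We can now prove the main result.

**Theorem 3.4.** *Assume (1.2) and (1.3), and let the equation be noncritical. Let $r\in(0,1)$ satisfy $r\ge r(\alpha,\beta)$. For $t=2^k$ and any integer $u$ with $\max\{m,n\}\le u\le t/6$, put*

$$\eta=3\Big(\frac{61t}u\Big)^{N-2}r^{\,t-6u}.$$

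*Then*

$$0\le\Phi-X_k\le\eta\,\Phi,\qquad0\le\Phi-X_{k+1}\le\eta\,(\Phi-X_k). \tag{3.8}$$

*The same inequalities hold for $\Psi$, $Y_k$, and $Y_{k+1}$.*

*Proof.* We show that, for integers $x\ge4u$ and $s\ge2u$,

$$\Delta_{x+s}\le3\Big(\frac{61s}u\Big)^{N-2}r^{\,s-2u}\,\Delta_x. \tag{3.9}$$

Choose positive numbers $a\ge\rho(K)$ and $b\ge\rho(G)$ with $ab=r$. Transposing (3.4) interchanges the roles of $K$ and $G$, and the transpose of $K$ also has the form required in Theorem 2.4. We may therefore assume $b\ge a$. Then $b\ge\sqrt r$, so

$$\max\{1,b^{-1}\}^{2m-2}\le r^{1-m}.$$

Let $T=x+s$ and $\mathcal Y=\{x,\dots,x+u-1\}$. For $y\in\mathcal Y$ we have $y\ge4u$ and $u\le T-y\le s$. Apply (2.2) to $K/a$ and multiply by $K^x$. Apply Theorem 2.4 to $G$. The hypotheses of Lemma 3.3 then hold with

$$c_y=\frac nu\Big(\frac{\mathrm es}u\Big)^{n-1}a^{T-y},\qquad c'_y=\mathrm e\,(2m-1)\Big(\frac{\mathrm e^3s}u\Big)^{m-1}r^{1-m}\,b^{T-y}.$$

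There are $u$ indices $y$. For each of them, $\Delta_y\le\Delta_x$ and $T-y+1-m\ge s-2u$. Hence

$$\Delta_{x+s}\le\mathrm e\cdot n\,\mathrm e^{n-1}\cdot(2m-1)\,\mathrm e^{3(m-1)}\Big(\frac su\Big)^{N-2}r^{\,s-2u}\Delta_x .$$

Since $n\le2^{n-1}$, $2m-1\le3^{m-1}$, and $2\mathrm e<3\mathrm e^3<61$, this proves (3.9).

By Lemma 3.2, $\Phi-X_k=\Delta_t$ and $\Phi-X_{k+1}=\Delta_{2t}$. The first inequality in (3.8) follows from (3.9) with $x=4u$ and $s=t-4u$, because $\Delta_{4u}\le\Phi$. The second follows with $x=s=t$. Applying the result to the complementary equation gives the claim for $\Psi$. ∎

To recover (1.4), fix $u$, take norms and $2^k$th roots, let $k\to\infty$, and then let $r\downarrow r(\alpha,\beta)$.

### 3.3. The number of steps

For $0<r<1$ and $0<\varepsilon<1$, define

$$\tau=\frac N{1-r},\qquad\Lambda=\tau+\frac{\ln\varepsilon}{\ln r}. \tag{3.10}$$

**Corollary 3.5.** *Let the equation, the parameters, and $r$ be as in Theorem 3.4. If $2^k\ge13\Lambda$, then*

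$$(1-\varepsilon)\Phi\le X_k\le\Phi$$

*and*

$$X_{k+1}\le\Phi\le X_{k+1}+\frac\varepsilon{1-\varepsilon}\,(X_{k+1}-X_k). \tag{3.11}$$

*Proof.* Suppose first only that $t=2^k\ge6\tau$. Take $u=\lfloor\tau\rfloor\ge N$, and put $z=t/\tau$. Since $(\tau/u)^{N-2}\le(1+1/N)^N\le\mathrm e$,

$$\eta\le9\,(61z)^{N-2}\,r^{\,t-6\tau}\le(61z)^Nr^{\,t-6\tau}. \tag{3.12}$$

Concavity of the logarithm gives $\ln(61z)\le\ln976-1+z/16<6+z/16$. Also $N=\tau(1-r)\le\tau\ln(1/r)$. Thus $(61z)^N\le r^{-6\tau-t/16}$, and

$$\eta\le r^{\,15t/16-12\tau}.$$

For $t\ge13\Lambda$ the exponent is at least $\ln\varepsilon/\ln r$, so $\eta\le\varepsilon$. Both claims now follow by rearranging (3.8). ∎

The enclosure (3.11) justifies using the difference of successive iterates as an entrywise error estimate, from an explicit step onward.

*Remark 3.1.* For nonsingular $W$, a suitable $r$ can be given without knowing $\Phi$. Let $\delta=\lambda_{\min}(W)$ and $\gamma=\min\{\alpha,\beta\}$. Take $0\ne v\ge0$ with $Rv=\lambda_Rv$, and let $w=\left(\begin{smallmatrix}v\\\Phi v\end{smallmatrix}\right)$. Then $Ww=\lambda_R\left(\begin{smallmatrix}v\\-\Phi v\end{smallmatrix}\right)\le\lambda_Rw$. So $w\le\lambda_RW^{-1}w$, which forces $\lambda_R\ge\delta$. The formula in (1.4) now shows that $r=\gamma/(\gamma+\delta)$ is allowed. Consequently, the conclusions of Corollary 3.5 hold whenever

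$$2^k\ge13\,(1+\gamma/\delta)\,\big(N+\ln(1/\varepsilon)\big).$$

## 4. M-matrix Sylvester equations and sharpness

The entrywise relative error of $X_k$ is $\max_{i,j}(\Phi-X_k)_{(i,j)}/\Phi_{(i,j)}$, with $0/0=0$. For $0<r<1$, let $\mathcal E_k(N,r)$ be its supremum over all equations satisfying (1.2) with $m+n=N$ and all admissible parameters with $r(\alpha,\beta)\le r$. Let $\mathcal E_k^{\rm opt}(N,r)$ be the same supremum restricted to $\alpha=\alpha_{\rm opt}$ and $\beta=\beta_{\rm opt}$.

Equations with $D=0$ suffice to bound these quantities from below. Write

$$B_l(t)=\sum_{j=0}^l\binom tj(1-r)^jr^{\,t-j}.$$

**Lemma 4.1.** *Let $t=2^k$. Then $\mathcal E_k(N,r)\ge B_{N-2}(t)$ for $N\ge2$, and $\mathcal E_k^{\rm opt}(N,r)\ge B_{N-4}(t)$ for $N\ge4$.*

*Proof.* Let $J$ be the $d\times d$ matrix with ones on the first superdiagonal and zeros elsewhere. Take

$$A=\tfrac12I-J,\qquad B=\tfrac12,\qquad C=e_d,\qquad D=0.$$

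Then $W$ is a nonsingular M-matrix, and $\Phi=(I-J)^{-1}e_d=\mathbf 1$. For $0<q<1-r$, put

$$p=1-\frac r{1-q},\qquad\alpha=\frac1p-\frac12,\qquad\beta=\frac1q-\frac12 .$$

These parameters are admissible, and $r(\alpha,\beta)=(1-p)(1-q)=r$. Since $D=0$, we have $K_j=K$ in (3.4), and so

$$\Phi-X_k=K^t\Phi G^t=\big[(1-q)\big((1-p)I+pJ\big)(I-qJ)^{-1}\big]^t\,\mathbf 1.$$

As $q\downarrow0$, this tends to $[rI+(1-r)J]^t\mathbf 1$, whose first entry is $B_{d-1}(t)$. Taking $d=N-1$ proves the first claim.

For the second, take $d=N-3$ and replace $A,B,C$ by $\operatorname{diag}(A,\alpha)$, $\operatorname{diag}(B,\beta)$, and $\operatorname{diag}(C,0)$. The parameters are now the optimal ones, while the rate and the error in the first entry are unchanged. ∎

**Theorem 4.2.** *Let $0<r<1$, and let $\tau$ and $\Lambda$ be as in (3.10).*

(a) *Let $N\ge6$ and $0<\varepsilon\le1/2$. The smallest $k$ with $\mathcal E_k^{\rm opt}(N,r)\le\varepsilon$ satisfies*

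$$\Lambda/5\le2^k<26\Lambda.$$

*The same is true with $\mathcal E_k$ in place of $\mathcal E_k^{\rm opt}$.*

(b) *There is an absolute constant $c$ such that, for $N\ge2$, $r\ge1/2$, and $t=2^k\ge6\tau$,*

$$(t/\tau)^{N-2}r^{\,t}\le\mathcal E_k(N,r)\le c^N(t/\tau)^{N-2}r^{\,t}.$$

*Proof.* (a) The upper bound follows from Corollary 3.5. For the lower bound, suppose that either supremum is at most $\varepsilon$, and put $t=2^k$. Lemma 4.1 gives $r^t\le B_{N-4}(t)\le\varepsilon$, so $t\ge\ln\varepsilon/\ln r$. Markov's inequality for a binomial random variable gives

$$\frac12\le1-B_{N-4}(t)\le\frac{t(1-r)}{N-3}\le\frac{2t}\tau.$$

Hence $\tau\le4t$ and $\Lambda\le5t$.

(b) The last term of $B_{N-2}(t)$ is at least $(t/N)^{N-2}(1-r)^{N-2}r^t$, which is the lower bound. For $r\ge1/2$ we have $\ln(1/r)\le2(1-r)\ln2$, so $r^{-6\tau}\le2^{12N}$. The upper bound now follows from (3.12). ∎

Lemma 4.1 also shows that, for every $r\in(0,1)$, the degree $N-2$ in Theorem 3.4 cannot be lowered. In particular, for $N\ge3$ no general bound $\Phi-X_k\le \widetilde K_0r^{2^k}\Phi$ can have $\widetilde K_0$ depending only on $N$ and $r$.

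*Remark 4.1.* Nonnegativity of the doubling recursion alone does not give the linear dependence of $\Lambda$ on $m+n$. Let $m$ and $n$ be coprime. Start (3.2) from $Y_0=0$ and $X_0=e_1e_1^{\rm T}$, with $E_0$ and $F_0$ equal to $\sqrt r$ times cyclic permutation matrices of orders $m$ and $n$. Then $X_k=\sum_{j<2^k}F_0^jX_0E_0^j$ has at most $2^k$ nonzero entries, whereas its limit is positive. The entrywise relative error therefore equals $1$ as long as $2^k<mn$. It is the initialization (3.1), through Theorem 2.4, that rules out this behavior.

## 5. Comparisons with SDA and SDA-ss

In [15], parameter choices and algorithms are ranked by upper bounds on their asymptotic rates. Lemma 3.2 allows us to rank the iterates themselves, by a monotonicity argument of the kind used in [1]. Write $X_k(\alpha,\beta)$ to display the parameters.

**Theorem 5.1.** *Assume (1.2), with the critical case allowed. If $\widehat\alpha\ge\alpha\ge\alpha_{\rm opt}$ and $\widehat\beta\ge\beta\ge\beta_{\rm opt}$, then*

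$$X_k(\widehat\alpha,\widehat\beta)\le X_k(\alpha,\beta)\le\Phi\qquad\text{for all }k\ge0.$$

*Proof.* Let $0\le Z\le\Phi$. For $Z'=\mathcal F_\beta(Z)$, direct substitution gives

$$Z'-Z=(\beta I+A-ZD)^{-1}\mathcal R(Z),\qquad\mathcal R(Z')=(Z'-Z)(\beta I-B+DZ').$$

For $Z'=\mathcal G_\alpha(Z)$, it gives

$$Z'-Z=\mathcal R(Z)(\alpha I+B-DZ)^{-1},\qquad\mathcal R(Z')=(\alpha I-A+Z'D)(Z'-Z).$$

Since $\mathcal R(0)=C\ge0$, all iterates and half-iterates in (3.3) have nonnegative residual. The same formulas and Lemma 2.1(b) show that $\mathcal F_\beta(Z)$ and $\mathcal G_\alpha(Z)$ are nonincreasing in their parameters whenever $\mathcal R(Z)\ge0$.

Let $\widehat Z_j$ be generated with $(\widehat\alpha,\widehat\beta)$. If $\widehat Z_j\le Z_j$, then Lemma 3.1 gives

$$\widehat Z_{j+1/2}=\mathcal F_{\widehat\beta}(\widehat Z_j)\le\mathcal F_\beta(\widehat Z_j)\le\mathcal F_\beta(Z_j)=Z_{j+1/2}.$$

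The same argument with $\mathcal G$ gives $\widehat Z_{j+1}\le Z_{j+1}$. Induction and Lemma 3.2 complete the proof. ∎

SDA is the case $\alpha=\beta\ge\max\{\alpha_{\rm opt},\beta_{\rm opt}\}$. SDA-ss with parameter $\beta\ge\beta_{\rm opt}$ is the limiting case $\alpha\to\infty$, as observed in [12]. Indeed, replacing $(E_0,F_0)$ by $(-\frac\alpha\beta E_0,-\frac\beta\alpha F_0)$ changes no $X_k$, and the rescaled initial matrices converge to those of SDA-ss [15, (5.8)]. Theorem 5.1 therefore shows that ADDA with $(\alpha_{\rm opt},\beta_{\rm opt})$ is at least as accurate as both methods, in every entry and after every step.

## 6. Concluding remarks

For a noncritical MARE satisfying (1.2) and admissible parameters, the order $N$ and the rate bound $r$ suffice to control the relative error of ADDA in every entry. The size of the smallest entry of $\Phi$, the conditioning of the eigenvectors of $R$ and $S$, and the norm of $(I-\Phi\Psi)^{-1}$ do not enter the bound. For $N\ge6$ and $\varepsilon\le1/2$, the resulting step count is optimal in the worst case up to an additive constant.

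We have not optimized the numerical constants, and rounding errors are not treated. Theorem 3.4 makes no assertion in the critical case, where convergence is in general only linear [5].
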